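# The Price of Decay: Sample Lower Bounds for Decoupled Momentum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Momentum Optimization (DeMo) gives each worker one buffer, which decays by a factor $\beta<1$ per step and also serves as error-feedback memory. We determine the asymptotic cost of this decay in gradient samples, on $D$-dimensional quadratics with Gaussian gradient noise. Suppose that workers keep only such a buffer, subtract only publicly known vectors from it, and send $B$ bits per step. Then every encoder and every server needs $\Omega(1+D(1-\beta)/B)$ times as many samples as uncompressed SGD. This order is attained once $B$ exceeds a constant multiple of $\ln(2D)$. For exact top-$k$ messages from chunks of $M$ entries, in any orthonormal bases, the factor is at least
$$(1-o(1))\,\frac{1-\beta}{1+\beta}\cdot\frac{M}{2k\ln(M/k)}\qquad\text{as }M/k\to\infty.$$
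When this factor tends to infinity, DeMo with a linear update and independent random rotations attains it, constant included.

## 1 Introduction

Data-parallel training over slow networks requires workers to send far less than a full gradient per step. Error feedback makes this possible by storing what has not yet been sent. With a lossless store, compression affects only lower-order terms of the convergence rate (Stich et al., 2018), so the method asymptotically needs no extra data.

DeMo (Peng et al., 2024) saves memory by keeping the unsent information in the momentum buffer. That store is not lossless, because it shrinks by a factor $\beta$ at every step. The theory and experiments of Peng et al. favor opposite values of $\beta$. Their convergence rate is stated for $\beta=O(1/\sqrt T)$, whereas their language models train markedly better with $\beta=0.999$ than with $0.9$. This raises the question of whether a better transform, subtraction rule or server could make the choice of $\beta$ unimportant.

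We show that none can. The key observation is that momentum subtraction removes a vector the server already knows. The private part of the buffer therefore remains a plain exponential moving average, and each transmitted bit is worth at most $O(1/(1-\beta))$ scalar samples. Our contributions are:

- **A lower bound for every encoder.** On Gaussian quadratics, a worker whose only private state is a DeMo buffer needs $\Omega(D(1-\beta))$ bits per step to use a constant fraction of its data. Earlier bounds of this kind treat a message as a function of a fresh sample, which is the case $\beta=0$.
- **An explicit bound for top-$k$.** It holds on the same instances, even when values are sent as exact real numbers and bases are chosen adaptively. For $64\times64$ chunks with $k=2$ and $\beta=0.9$, asymptotically more than $5.8$ times as many samples are necessary.
- **Matching upper bounds.** On smooth strongly convex objectives, a variant of DeMo asymptotically attains both bounds, in the regimes stated in Corollary 1.

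Section 2 gives the model and the theorems, and Section 3 evaluates them at DeMo's chunk size. Sections 4–6 cover earlier work, limitations and conclusions. The appendix contains the proofs.

## 2 Limits of Decoupled Momentum

**Problem setting.** There are $N$ workers minimizing $\mathcal L:\mathbb R^D\to\mathbb R$ over $T$ steps. At each step every worker draws one unbiased stochastic gradient of variance at most $\sigma^2$. Given the past, these gradients are independent across workers. The mini-batch size is absorbed into $\sigma$. Norms are Euclidean unless marked otherwise, and $\beta\in[0,1)$ throughout.

### 2.1 Algorithm Class

**Buffer protocols.** All random coins are public. Starting from $m_0^i=R_0^i=0$, worker $i$ maintains
$$m_t^i=\beta\,(m_{t-1}^i-R_{t-1}^i)+G_t^i ,$$
where $G_t^i$ is a stochastic gradient at $x_t^i$. The query $x_t^i$ and the subtracted vector $R_{t-1}^i$ are arbitrary functions of the coins and of the messages from earlier steps.

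The workers then post messages in turn. Each message is a function of the sender's current buffer, the coins and all earlier messages. The output $\hat x$ is any function of the coins and all messages. We call this a *$\beta$-buffer protocol*. The server's memory, computation and downlink are unlimited.

**Messages of $B$ bits.** Each message is a word of a prefix-free code, which may depend on the coins and earlier messages. On every instance under consideration, each worker sends at most $BT$ bits in expectation.

**Top-$k$ messages.** The coordinates are divided into chunks of size $M$. For each chunk $m$ of its buffer, the worker sends the indices and exact values of
$$\operatorname{Top}_k\big(P(m-c)\big).$$
The orthogonal matrix $P$ and the offset $c$ may depend on the worker, chunk, step, coins and earlier messages.

**DeMo as a special case.** DeMo takes $c=0$ and $R=\alpha P^\top\operatorname{Top}_k(Pm)$, where $\alpha$ is the subtraction coefficient. The class thus contains its DCT, identity and random-basis versions for every $\alpha$. It allows any aggregation rule, weight decay and step sizes, followed by an SGD, sign or Muon update. It also contains EF21 with momentum and top-$k$ compression (Fatkhullin et al., 2023), started from zero. There $R=0$, and $c$ is the worker's public gradient estimate, rescaled.

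### 2.2 Theoretical Analysis

**Assumption 1 (Gaussian quadratics).** For known $\mu,\sigma,\tau>0$ and an unknown $\theta\in[-\tau,\tau]^D$,
$$\mathcal L_\theta(x)=\frac\mu2\|x-\theta\|^2,\qquad G_t^i=\nabla\mathcal L_\theta(x_t^i)+\frac{\sigma}{\sqrt D}\,\xi_t^i,$$
where the $\xi_t^i$ are independent standard Gaussian vectors.

Put $t_0=\pi^2\sigma^2/(\mu^2\tau^2D)$. We say that a protocol has **efficiency at most $\varepsilon$** if
$$\sup_\theta\mathbb E\|\hat x-\theta\|^2\ge\frac{\sigma^2}{\mu^2(\varepsilon NT+t_0)}
\quad\text{and}\quad
\sup_\theta\mathbb E\|\nabla\mathcal L_\theta(\hat x)\|_1\ge\frac{\sigma\sqrt D}{2\sqrt{\varepsilon NT+t_0}}. \tag{1}$$

Uncompressed SGD with step sizes $1/(\mu t)$ has squared error $\sigma^2/(\mu^2NT)$. So (1) says that asymptotically at least $1/\varepsilon$ times as many samples are needed. Taking $\hat x$ to be a uniformly random iterate gives a bound on the averaged $\ell_1$ gradient norm, the measure used by Peng et al.

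**Theorem 1 (Arbitrary encoders).** There is an absolute constant $C$ such that, under Assumption 1, every $\beta$-buffer protocol with $B$-bit messages has efficiency at most
$$\min\Big\{1,\ \frac{C\,B}{D(1-\beta)}\Big\}.$$

**Theorem 2 (Top-$k$ with exact values).** Under Assumption 1, every $\beta$-buffer protocol with top-$k$ messages has efficiency at most
$$\min\Big\{1,\ \kappa\,\frac{1+\beta}{1-\beta}\Big\},\qquad\text{where}\quad\kappa=\frac1M\Big(k+2\ln\Big[2^k\binom Mk\Big]\Big).$$

Both theorems hold for every $N$ and $T$.

For the upper bound we use *rotated DeMo*. It draws an independent Haar matrix $P\in O(M)$ for every worker, chunk and step, and sets $Q_t^i=P^\top\operatorname{Top}_k(Pm_t^i)$ on each chunk. It then takes
$$R_t^i=\alpha Q_t^i,\qquad x_{t+1}=x_t-\frac{\eta_t}N\sum_iQ_t^i .$$
Let $\delta=\mathbb E\|\operatorname{Top}_k(g)\|^2/M$ for $g\sim\mathcal N(0,I_M)$.

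**Theorem 3 (Upper bound).** Let $\mathcal L$ be $L$-smooth and $\mu$-strongly convex with minimizer $x^*$. Allow any noise as in the problem setting, and any $\alpha\in[0,1]$. With $\eta_t=(1-\beta+\alpha\beta\delta)/(\delta\mu t)$, rotated DeMo satisfies
$$\limsup_{T\to\infty}\,T\,\mathbb E\|x_T-x^*\|^2\le\frac{\sigma^2}{\mu^2N}\Big(1+\frac{1-\beta}{(1+\beta)\,\delta}\Big),$$
uniformly over bounded $\|x_1-x^*\|$.

Define the *sample overhead* of a class of protocols under Assumption 1 by
$$\Lambda=\limsup_{T\to\infty}\ \frac{\mu^2NT}{\sigma^2}\ \inf_{\text{protocols}}\ \sup_\theta\ \mathbb E\|\hat x-\theta\|^2 .$$

**Corollary 1 (Tightness).**

1. For $B$-bit messages with $B\ge C'\ln(2D)$, where $C'$ is an absolute constant,
$$\Lambda=\Theta\Big(1+\frac{D(1-\beta)}B\Big).$$
2. For top-$k$ messages, let $\rho=\frac{1-\beta}{(1+\beta)\kappa}$. As $M/k\to\infty$, we have $\kappa\sim\frac{2k}M\ln\frac Mk$ and, uniformly in $\beta$,
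$$\max\{1,\rho\}\le\Lambda\le1+(1+o(1))\rho .$$

In part 2 the two sides differ by a factor of at most $2+o(1)$. Their ratio tends to one if also $\rho\to0$ or $\rho\to\infty$.

## 3 Numerical Implications

Table 1 evaluates Theorem 2 at DeMo's default chunk size, $M=64\times64$.

| $k$ | $\beta=0$ | $\beta=0.9$ | $\beta=0.95$ | $\Lambda=1$ requires $\beta\ge$ |
|---|---|---|---|---|
| 1 | 215 | 11.3 | 5.5 | 0.990 |
| 2 | 111 | 5.8 | 2.8 | 0.982 |
| 8 | 31 | 1.6 | 1 | 0.938 |
| 32 | 9.1 | 1 | 1 | 0.803 |

*Table 1: Lower bounds on the sample overhead $\Lambda$, rounded down. The last column is $(1-\kappa)/(1+\kappa)$.*

**Small momentum.** Theorem 2 is non-asymptotic, so the column $\beta=0$ also applies to the choice $\beta=O(1/\sqrt T)$ as $T\to\infty$. With $k=2$, that choice wastes more than 99% of the samples on our instances.

**Large momentum.** The largest of 4096 squared standard Gaussians exceeds $9$ with probability above $0.99$. Hence $\delta\ge8.9/4096$ for every $k$. At $\beta=0.999$, Theorem 3 then gives $\Lambda<1.25$.

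**Comparison with reported ablations.** Peng et al. report a clear gain from raising $\beta$ from $0.9$ to $0.999$. At $k=32$ they find only modest differences over $\beta\in[0.95,0.999]$. Both observations are consistent with the table. We ran no experiments, and our theorems do not predict language-model losses.

## 4 Related Works

The closest results are **lower bounds under communication constraints**. Zhang et al. (2013) and Braverman et al. (2016) established the $D/B$ penalty for Gaussian mean estimation. Barnes et al. (2020) derived it from Fisher information, and Barnes and Özgür (2021) obtained the sharp constant in the information inequality. Acharya et al. (2021) proved the penalty for optimization with adaptively chosen gradient channels, and Kim (2026) proved it by reduction to Gaussian mean estimation. We follow the Fisher-information reduction. These bounds rely on independent samples being encoded separately. They can accommodate a buffer by treating a worker's whole history as one sample, but they then give no penalty once $BT\ge D$. Our contribution is the information bound for $0<\beta<1$.

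Work on **error feedback** addresses the opposite extreme. With lossless memory, compression leaves the leading noise term unchanged (Stich et al., 2018; Karimireddy et al., 2019). Correspondingly, the lower bounds of Huang et al. (2022) have no compression factor in that term. Fatkhullin et al. (2023) showed that momentum improves the sample complexity of EF21, and Theorem 2 shows how much momentum is necessary. Moayedikia (2026) analyzes the leakage caused by decayed feedback in one specific recursion. Our bounds cover every server.

A third line studies **limited memory and tracking**. Steinhardt and Duchi (2015) and Wu et al. (2026) restrict the number of memory bits. Our workers store $D$ exact real numbers, and the restriction is on how long they retain them. Jinan et al. (2020) study tracking the state of an autoregressive process under a rate constraint, whereas we estimate its mean. Our use of an auxiliary noisy observation is related to the low-entropy decompositions of Eldan (2020) and El Alaoui and Montanari (2022).

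## 5 Discussions and Limitations

The subtracted vector must be public for the lower bounds to hold. A worker allowed to subtract $(1-1/\beta)m$ privately would cancel the decay. The bounds also do not apply when $\beta=1$, or when workers keep a second, lossless accumulator.

Our instances satisfy the variance and smoothness assumptions of Peng et al., but not their uniform bound on stochastic gradients. The results therefore limit guarantees based on variance and smoothness. We neither use nor contradict their convergence theorem.

The constant in Theorem 1 is large: the proof gives $C=11000$. Numerical conclusions should be drawn from Theorem 2. The upper bounds are asymptotic in $T$, and they use a linear update with unstructured rotations that are independent across workers. We do not claim that the default combination of the DCT and the sign attains them.

## 6 Conclusion

Merging error feedback into a decaying momentum buffer ties the usable compression ratio to the momentum horizon. On Gaussian quadratics, constant sample efficiency requires a worker to send on the order of one bit per parameter every $1/(1-\beta)$ steps. No transform, public subtraction rule or server removes this requirement.

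## Appendix A: Proofs

### A.1 Preliminaries

Entropy and mutual information are in nats. We use four standard facts, in which $\mathcal G$ denotes side information. In the first two, $r$ is a square-integrable vector and $Z=r+\sqrt\zeta\,\Gamma$, with $\Gamma$ a standard Gaussian independent of $(r,\mathcal G)$.

- **(F1)** $I(r;Z\mid\mathcal G)\le\mathbb E\|r-\mathbb E[r\mid\mathcal G]\|^2/(2\zeta)$. This is the Gaussian channel capacity bound.
- **(F2)** $\mathbb E\|r-\mathbb E[r\mid\mathcal G,Z]\|^2\le2\zeta\,I(r;Z\mid\mathcal G)$. The information is half the integral of the minimum mean-square error over signal-to-noise ratios in $[0,1/\zeta]$ (Guo et al., 2005), and that error is nonincreasing.
- **(F3)** If $\Xi\sim\mathcal N(0,sI)$, then $\mathbb E\|\mathbb E[\Xi\mid\mathcal G]\|^2\le2s\,I(\Xi;\mathcal G)$. This is the Donsker–Varadhan inequality for linear functions.
- **(F4)** Let $X$ be an isotropic Gaussian, and let $X'$ be $cX$ plus an isotropic Gaussian independent of $(X,\mathcal G)$. If the variance of $X'$ is at least that of $X$, then $I(X';\mathcal G)\le c^2I(X;\mathcal G)$. This is the Gaussian strong data-processing inequality (Erkip and Cover, 1998), which holds in every dimension by the entropy power inequality.

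**The one-worker problem.** Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,I_D)$ vectors, and set
$$U_0=0,\qquad U_t=\beta U_{t-1}+\xi_t,\qquad S_t=\xi_1+\dots+\xi_t .$$
A *scheme* is a sequence of messages $Y_t=f_t(U_t,Y_{<t})$ for $t\le T$, with deterministic $f_t$. With $Y=(Y_1,\dots,Y_T)$, its information is
$$F=\mathbb E\big\|\mathbb E[S_T\mid Y]\big\|^2\le DT .$$

Under Assumption 1, the buffer $m_t^i$ equals $\sigma D^{-1/2}U_t^i$ plus a function of $\theta$, the coins and earlier messages. Fix $\theta$, the coins and the other workers' noise. The other workers' messages are then functions of worker $i$'s earlier messages, so worker $i$ runs a scheme. Let $F_i$ be its information, averaged over the quantities just fixed, with $\theta$ drawn from the prior below.

**Lemma 1 (Reduction).** If $F_i\le\varepsilon DT$ for every $i$, then (1) holds.

*Proof.* We use the van Trees argument, as in Barnes et al. (2020). Give the coordinates of $\theta$ independent densities $\tau^{-1}\cos^2(\pi\theta_j/2\tau)$ on $[-\tau,\tau]$. Each has Fisher information $\pi^2/\tau^2$. Call this prior $p_0$, and let $\mathcal Y$ consist of the coins and all messages.

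Fix $\theta$ and the coins, and reveal the messages one at a time. Given the earlier messages, each new one depends only on its sender's noise. By induction, the workers' noise sequences remain conditionally independent, and each message changes only its sender's conditional law. The martingales formed by conditioning $S_T^1,\dots,S_T^N$ on the revealed messages therefore move at disjoint steps, and so are orthogonal. With $S=\sum_iS_T^i$, Jensen's inequality gives
$$\mathbb E\|\mathbb E[S\mid\theta,\mathcal Y]\|^2=\sum_i\mathbb E\|\mathbb E[S_T^i\mid\theta,\mathcal Y]\|^2\le\sum_iF_i\le\varepsilon NDT.$$

The output is a function of the coins and the data $-\mu\theta+\sigma D^{-1/2}\xi_t^i$. The joint density of $\theta$ and these data has score $s=\nabla\ln p_0(\theta)-(\mu\sqrt D/\sigma)S$ in $\theta$. Put $\bar s=\mathbb E[s\mid\theta,\mathcal Y]$ and $\mathcal J_j=\mathbb E\bar s_j^2$. Since $\mathbb E[S\mid\theta]=0$,
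$$\frac1D\sum_j\mathcal J_j\le\frac{\mu^2D}{\sigma^2}(\varepsilon NT+t_0).$$

Let $e_j=\hat x_j-\theta_j$, and let $\psi_a$ clip its argument to $[-a,a]$. Integration by parts in $\theta_j$ gives
$$\Pr(|e_j|<a)=\mathbb E[\psi_a(e_j)\bar s_j]\le\sqrt{\mathcal J_j}\,\min\{a,(\mathbb Ee_j^2)^{1/2}\}.$$
Letting $a\to\infty$ yields $\mathbb Ee_j^2\ge1/\mathcal J_j$. Integrating the tail probability over $a$ yields $\mathbb E|e_j|\ge1/(2\sqrt{\mathcal J_j})$. Summing over $j$ and using convexity proves (1). ∎

### A.2 Arbitrary Encoders

**Proof of Theorem 1.** We show that every scheme with entropy $H=H(Y)<\infty$ satisfies
$$F\le\frac{3\cdot72^2\,H}{1-\beta}. \tag{2}$$
The average entropy of a worker's scheme is at most $BT\ln2$, by Kraft's inequality. So (2) and Lemma 1 give the theorem.

*Windows.* Let $W=\lceil2/(1-\beta)\rceil\le3/(1-\beta)$. Then $\beta^W\le e^{-2}$, and each coordinate of $U_t$ has variance at most $W/2$. Append silent steps so that $T=nW$, which changes neither $F$ nor $H$.

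Let $\omega_j$ be the noise in window $j$, let $\bar Y_j$ be the messages in that window, and put $X_j=U_{jW}$. The regression coefficient of $S_{jW}$ on $X_j$ is $c_j=(1+\beta)/(1+\beta^{jW})\in[1,2]$. Set $c_0=0$ and define
$$A_j=S_{jW}-c_jX_j,\qquad\Delta_j=A_j-A_{j-1}.$$

The Gaussian vector $A_j$ is independent of $(X_j,\omega_{j+1},\omega_{j+2},\dots)$. Thus both $A_j$ and $A_{j-1}$ are uncorrelated with $X_j$, and $\Delta_j$ is independent of $X_j$. Moreover,
$$\Delta_j+c_jX_j=S_{jW}-S_{(j-1)W}+c_{j-1}X_{j-1}.$$
Hence $\Delta_j$ is a function of $(X_{j-1},\omega_j)$, with variance at most $3W$ per coordinate. Finally,
$$\mathbb E[A_n-A_j\mid\omega_{\le j}]=a_jX_j,\qquad a_j=c_j-c_n\beta^{(n-j)W}\in[-2,2]. \tag{3}$$
Both $\Delta_j$ and $\Delta_j+a_jX_j$ are therefore isotropic Gaussians with variance at most $5W$.

*An energy identity.* Define
$$r_j=\mathbb E[A_j\mid X_j,\bar Y_{\le j}],\qquad r_0=0,\qquad V=\sum_j\mathbb E\|r_j-r_{j-1}\|^2 .$$
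The vector $r_j$ is a function of $(X_{j-1},\bar Y_{<j},\omega_j)$. The conditional mean of $A_{j-1}$ given this triple is $r_{j-1}$, because $\omega_j$ is independent of the past. Thus
$$\mathbb E\langle r_j,A_{j-1}\rangle=\mathbb E\langle r_j,r_{j-1}\rangle,\qquad\mathbb E\langle r_j,A_j\rangle=\mathbb E\|r_j\|^2 .$$
Subtracting and summing over $j$ gives
$$\mathbb E\|r_n\|^2+V=2\sum_j\mathbb E\langle r_j,\Delta_j\rangle .$$

By Lemma 2 below, the right side is at most $140\sqrt{WHV}\le V+70^2WH$. Hence $\mathbb E\|r_n\|^2\le70^2WH$. Now
$$\mathbb E[S_T\mid Y]=\mathbb E[r_n\mid Y]+c_n\mathbb E[X_n\mid Y],$$
and (F3) gives $\mathbb E\|\mathbb E[X_n\mid Y]\|^2\le WH$. So $\sqrt F\le72\sqrt{WH}$, which proves (2). ∎

The remaining lemma is the main step. The vectors $r_j$ depend on the private state, so the entropy of the messages does not control them directly. We show that noisy copies of the $r_j$ determine them accurately while revealing only $O(H)$ further nats.

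**Lemma 2 (Slowly varying functions of the buffer).** Let $r_0=0$, and let each $r_j$ be a square-integrable $\mathbb R^D$-valued function of $(X_j,\bar Y_{\le j})$. Put $V=\sum_j\mathbb E\|r_j-r_{j-1}\|^2$. Then
$$\sum_{j=1}^n\mathbb E\langle r_j,\Delta_j\rangle\le70\sqrt{WHV}.$$

*Proof.* If $V=0$, every $r_j$ vanishes. If $H=0$, each $r_j$ is a function of $X_j$ alone and is independent of $\Delta_j$. In both cases the sum is zero.

Otherwise set $\zeta=V/H$ and $Z_j=r_j+\sqrt\zeta\,\Gamma_j$, with fresh standard Gaussians $\Gamma_j$. These variables are used only in the analysis. Put $\mathcal G_j=(\bar Y_{\le j},Z_{\le j})$ and $\hat r_j=\mathbb E[r_j\mid\mathcal G_j]$, and write
$$I_j=I(X_j;\mathcal G_j),\quad E_j=\mathbb E\|r_j-\hat r_j\|^2,\quad H_j=H(\bar Y_j\mid\bar Y_{<j}),\quad V_j=\mathbb E\|r_j-r_{j-1}\|^2 .$$
Here $I_0=E_0=0$. Given $(\mathcal G_{j-1},\bar Y_j)$, the vector $r_j$ is a function of $X_j$. So (F2) and the chain rule give
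$$E_j\le2\zeta\,I(X_j;Z_j\mid\mathcal G_{j-1},\bar Y_j)\le2\zeta I_j. \tag{4}$$

*Bounding the information.* Write $Z_j=Z'+Z''$, where
$$Z'=r_{j-1}+\sqrt{\zeta/2}\,\Gamma',\qquad Z''=r_j-r_{j-1}+\sqrt{\zeta/2}\,\Gamma'',$$
with independent standard Gaussians $\Gamma'$ and $\Gamma''$. The chain rule and (F1) give
$$I_j\le I(X_j;\mathcal G_{j-1},Z')+H_j+V_j/\zeta .$$
The noise $\omega_j$ is independent of $(X_{j-1},\mathcal G_{j-1},Z')$. Applying (F4), then (F1), then (4),
$$I(X_j;\mathcal G_{j-1},Z')\le e^{-4}I(X_{j-1};\mathcal G_{j-1},Z')\le e^{-4}\big(I_{j-1}+E_{j-1}/\zeta\big)\le3e^{-4}I_{j-1}.$$
Since $3e^{-4}<1/3$ and $\sum_j(H_j+V_j/\zeta)=2H$, summation yields
$$\sum_jI_j\le3H,\qquad\sum_jE_j\le6V. \tag{5}$$

Next let $K_j=I(X_{j-1},\omega_j;\mathcal G_j)$. Revealing $\mathcal G_{j-1}$, $\bar Y_j$ and $Z_j$ in turn gives
$$K_j\le I_{j-1}+H_j+I(X_j;Z_j\mid\mathcal G_{j-1},\bar Y_j)\le I_{j-1}+H_j+I_j .$$
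Therefore $\sum_jK_j\le7H$.

*Bounding the contribution of $r_j-\hat r_j$.* This vector is a function of $(X_j,\mathcal G_j)$. Because $\Delta_j$ is independent of $X_j$,
$$I(\Delta_j;X_j,\mathcal G_j)=I(\Delta_j;\mathcal G_j\mid X_j)\le K_j .$$
By (F3), (5) and Cauchy–Schwarz,
$$\sum_j\mathbb E\langle r_j-\hat r_j,\Delta_j\rangle\le\sum_j\sqrt{E_j\cdot10WK_j}\le\sqrt{6V}\,\sqrt{70WH}.$$

*Bounding the contribution of $\hat r_j$.* Summation by parts and (3) give
$$\sum_j\mathbb E\langle\hat r_j,\Delta_j\rangle=\sum_j\mathbb E\langle\hat r_j-\hat r_{j-1},\,\Delta_j+a_jX_j\rangle .$$
The first factor is $\mathcal G_j$-measurable, and $I(\Delta_j+a_jX_j;\mathcal G_j)\le K_j$. By (5) and the triangle inequality,
$$\Big(\sum_j\mathbb E\|\hat r_j-\hat r_{j-1}\|^2\Big)^{1/2}\le(1+2\sqrt6)\sqrt V .$$
By (F3) and Cauchy–Schwarz, this contribution is at most $(1+2\sqrt6)\sqrt V\sqrt{70WH}$.

Adding the two contributions proves the lemma, since $(1+3\sqrt6)\sqrt{70}<70$. ∎

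### A.3 Top-$k$ Messages

Call a law $\mathrm{SLC}(v)$, for strongly log-concave, if it has a density $\exp(-\|u\|^2/(2v)-\psi(u))$ on some affine subspace, with $\psi$ convex and possibly infinite. Point masses are included. The class is preserved by conditioning on a convex set, and almost surely by conditioning on the value of a linear map.

Under such a law, every $\ell$-Lipschitz real function $f$ satisfies
$$\operatorname{Var}f\le v\ell^2,\qquad\ln\mathbb Ee^{f-\mathbb Ef}\le v\ell^2/2 \tag{6}$$
(see Bobkov and Ledoux, 2000).

**Proof of Theorem 2.** We reveal each message in two stages. First come the selected indices and their signs. Up to a null set, these specify one cell of a partition of $\mathbb R^D$ into $J=[2^k\binom Mk]^{D/M}$ convex sets. Then come the values, which are $K=kD/M$ affine functions of $U_t$ determined by the cell and the past.

*An invariant of the conditional law.* Let $v=1/(1-\beta^2)$. We claim that, given $Y_{<t}$:

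- (a) $U_t$ has an $\mathrm{SLC}(v)$ density on $\mathbb R^D$;
- (b) $\mathbb E[S_t\mid U_t,Y_{<t}]=h_t(U_t)$, where $u\mapsto h_t(u)-u$ is $\beta$-Lipschitz on $\mathbb R^D$.

Both hold at $t=1$, with $h_1(u)=u$. Suppose they hold at $t$. Then the law $\nu$ of $U_t$ given $Y_{\le t}$ is $\mathrm{SLC}(v)$. Given also $U_{t+1}=z$, the law of $U_t$ is
$$\nu_z(du)\propto e^{-\|z-\beta u\|^2/2}\,\nu(du).$$
This law is $\mathrm{SLC}(1)$, because $1/v+\beta^2=1$.

By (6), the negative log-density of $U_{t+1}$ given $Y_{\le t}$ has Hessian
$$I-\beta^2\operatorname{Cov}_{\nu_z}(u)\succeq(1-\beta^2)I.$$
This proves (a) at $t+1$.

For (b), use $S_{t+1}=S_t+U_{t+1}-\beta U_t$. Since $Y_t$ is a function of $(U_t,Y_{<t})$ and $\xi_{t+1}$ is fresh,
$$h_{t+1}(z)-z=\int g\,d\nu_z,\qquad g(u)=h_t(u)-\beta u .$$
The function $g$ has Lipschitz constant at most $\beta+(1-\beta)=1$. The Jacobian of the integral in $z$ is $\beta\operatorname{Cov}_{\nu_z}(g(u),u)$. By (6) and Cauchy–Schwarz, its operator norm is at most $\beta$. This proves (b) at $t+1$.

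*Information per message.* The quantity $F$ is the sum of the mean squared increments of the martingale obtained by conditioning $S_T$ on the successive stages. During step $t$, this martingale is the conditional mean of $h_t(U_t)$. The function $h_t$ has Lipschitz constant $\ell=1+\beta$.

Consider a cell of conditional probability $p$, on which the mean of $h_t$ shifts by a vector $d$. Jensen's inequality and (6) give
$$p\,e^{\langle y,d\rangle}\le e^{v\ell^2\|y\|^2/2}\qquad\text{for every }y.$$
Optimizing over $y$ gives $\|d\|^2\le2v\ell^2\ln(1/p)$. The first stage thus contributes at most $2v\ell^2\ln J$.

Given the cell, $U_t$ still has an $\mathrm{SLC}(v)$ density. By Lemma 3 below, the second stage contributes at most $v\ell^2K$. Since $v\ell^2=(1+\beta)/(1-\beta)$ and $K+2\ln J=\kappa D$,
$$F\le\kappa\,\frac{1+\beta}{1-\beta}\,DT .$$
Lemma 1 completes the proof. ∎

**Lemma 3 (Exact linear measurements).** Let $U$ have an $\mathrm{SLC}(v)$ density $p$ on $\mathbb R^D$. Let $h:\mathbb R^D\to\mathbb R^D$ be $\ell$-Lipschitz, and let $A$ be a linear map of rank $K$. Then
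$$\mathbb E\big\|\mathbb E[h(U)\mid AU]-\mathbb Eh(U)\big\|^2\le v\ell^2K .$$

*Proof.* We apply the Prékopa–Leindler inequality to exponential tilts, in the manner of Bobkov and Ledoux (2000). After a rotation, we may assume that we condition on the first $K$ coordinates. Let $\bar p(a)$ be their density and $\bar h(a)$ the conditional mean of $h$.

Fix $\lambda\in(0,1)$ and $y\in\mathbb R^D$. For any $u_0,u_1$,
$$\frac{\|u_0-u_1\|^2}{2v}\ge\langle y,h(u_0)-h(u_1)\rangle-\frac{v\ell^2\|y\|^2}2 .$$
Write $u_\lambda=(1-\lambda)u_0+\lambda u_1$. Strong log-concavity then gives
$$p(u_\lambda)\ge\big[p(u_0)e^{\lambda\langle y,h(u_0)\rangle}\big]^{1-\lambda}\big[p(u_1)e^{-(1-\lambda)\langle y,h(u_1)\rangle}\big]^{\lambda}\,e^{-\lambda(1-\lambda)v\ell^2\|y\|^2/2}.$$

Apply Prékopa–Leindler to the slices over $a_0$, $a_1$ and $a_\lambda=(1-\lambda)a_0+\lambda a_1$. Bound the two tilted integrals from below by Jensen's inequality, and choose $y=(\bar h(a_0)-\bar h(a_1))/(v\ell^2)$. The result is
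$$\ln\bar p(a_\lambda)\ge(1-\lambda)\ln\bar p(a_0)+\lambda\ln\bar p(a_1)+\frac{\lambda(1-\lambda)}{2v\ell^2}\|\bar h(a_0)-\bar h(a_1)\|^2 .$$

Now draw $a_0,a_1$ independently from $\bar p$, which is log-concave and so has finite entropy. For fixed $a_1$, the function $a_0\mapsto(1-\lambda)^K\bar p(a_\lambda)$ is a probability density. Nonnegativity of relative entropy gives
$$\mathbb E\ln\bar p(a_\lambda)\le\mathbb E\ln\bar p(a_0)-K\ln(1-\lambda).$$
Combining the last two displays,
$$\tfrac12\,\mathbb E\|\bar h(a_0)-\bar h(a_1)\|^2\le v\ell^2K\,\frac{-\ln(1-\lambda)}{\lambda(1-\lambda)} .$$
The left side is the quantity to be bounded. Let $\lambda\to0$. ∎

### A.4 Upper Bounds

**Proof of Theorem 3.** We combine rotational symmetry, as in Vargaftik et al. (2021), with a virtual iterate, as in Stich et al. (2018).

On each chunk, $Q$ is an orthogonal projection of $m$, so $\langle Q,m\rangle=\|Q\|^2$. Haar invariance gives $\mathbb E[\|Q\|^2\mid m]=\delta\|m\|^2$. It also makes $\mathbb E[Q\mid m]$ parallel to $m$, so $\mathbb E[Q\mid m]=\delta m$.

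For use in Corollary 1, when $\alpha=0$ we allow each $Q_t^i$ to carry a rounding error. These errors are conditionally independent and centered, with second moment at most $s^2$. In the theorem itself, $s=0$.

*The virtual iterate.* Symbols without a worker index denote averages over workers. Put
$$p_t^i=m_t^i-G_t^i,\qquad n_t=Q_t-\delta m_t,\qquad\gamma_t=\frac1{\mu t},\qquad\chi=\frac{1-\beta}\delta,\qquad z_t=x_t-\gamma_tp_t .$$
Then $p_{t+1}=\beta(1-\alpha\delta)m_t-\alpha\beta n_t$ and $\eta_t=\gamma_t(\chi+\alpha\beta)$. Substitution gives
$$z_{t+1}=z_t-\gamma_t(G_t+\chi n_t)+(\gamma_t-\gamma_{t+1})p_{t+1}. \tag{7}$$

*Moment recursions.* Let
$$e_t=\mathbb E\|z_t-x^*\|^2,\qquad\pi_t=\frac1N\sum_i\mathbb E\|p_t^i\|^2,\qquad b_t=\frac1N\sum_i\mathbb E\|m_t^i\|^2 .$$
Below, $C_1$ denotes constants independent of $t$. We have $\|m-\alpha Q\|\le\|m\|$ and $\|\nabla\mathcal L(x_t)\|\le L\|z_t-x^*\|+L\gamma_t\|p_t\|$. Therefore
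$$\pi_{t+1}\le\beta^2b_t,\qquad b_t\le\big((1+L\gamma_t)\sqrt{\pi_t}+L\sqrt{e_t}\big)^2+\sigma^2. \tag{8}$$

The vector $n_t$ is centered given the past and the current gradients, and $\mathbb E\|n_t\|^2\le(\delta b_t+s^2)/N$.

In (7), replace the mean $\nabla\mathcal L(x_t)$ of $G_t$ by $\nabla\mathcal L(z_t)$ and drop the last term. This changes the right side by a vector of second moment at most $C_1t^{-4}(\pi_t+b_t)$. Now use strong convexity and the inequality $\|a+a'\|^2\le(1+t^{-3/2})\|a\|^2+(1+t^{3/2})\|a'\|^2$. For large $t$,
$$e_{t+1}\le\Big(1-\frac2t+\frac{C_1}{t^{3/2}}\Big)e_t+\frac{\sigma^2+\chi^2(\delta b_t+s^2)}{\mu^2Nt^2}+\frac{C_1(1+\pi_t+b_t)}{t^{5/2}}. \tag{9}$$

*Passing to the limit.* By (8), $b_t\le C_1(1+\pi_t+e_t)$. Also by (8), there is $q<1$ such that $\pi_{t+1}\le q\pi_t+C_1(1+e_t)$ for large $t$. Hence $\Psi_t=e_t+t^{-3/2}\pi_t$ eventually satisfies
$$\Psi_{t+1}\le(1-1/t)\Psi_t+C_1t^{-3/2}.$$
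It follows that $e_t\to0$, and then that $\pi_t$ is bounded. Now (8) gives $\limsup b_t\le b:=\sigma^2/(1-\beta^2)$.

A nonnegative sequence with $e_{t+1}\le(1-(2-o(1))/t)e_t+(c+o(1))/t^2$ satisfies $\limsup te_t\le c$. So (9) yields
$$\limsup_tte_t\le\frac{\sigma^2+\chi^2(\delta b+s^2)}{\mu^2N},\qquad\text{where}\quad\chi^2\delta b=\sigma^2\frac{1-\beta}{(1+\beta)\delta}. \tag{10}$$
Finally, $\mathbb E\|x_t-z_t\|^2=O(t^{-2})$. All estimates are uniform over bounded $\|x_1-x^*\|$. ∎

**Proof of Corollary 1.** The lower bounds follow from Theorems 1 and 2.

For the upper bounds, take $k$ disjoint groups of $\lfloor M/k\rfloor$ coordinates and keep the largest coordinate of each. This shows that
$$\delta\ge\frac kM\,\mathbb E\max_{j\le\lfloor M/k\rfloor}g_j^2 .$$
By the standard estimates for Gaussian maxima, $\delta\ge c\frac kM\ln\frac{eM}k$ for an absolute constant $c>0$. As $M/k\to\infty$, they also give $\delta\ge(2-o(1))\frac kM\ln\frac Mk$.

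The bounds $(M/k)^k\le\binom Mk\le(eM/k)^k$ give $\kappa\sim\frac{2k}M\ln\frac Mk$. Thus $\kappa\le(1+o(1))\delta$, and Theorem 3 proves part 2.

For part 1, take $M=D$ and $\alpha=0$. Round each transmitted value without bias to one of the two nearest multiples of $w=2\sqrt{\delta b/k}$. We may then take $s^2=kw^2/4=\delta b$. By (10), the overhead is at most $1+2(1-\beta)/\delta$.

The unrounded values have total second moment at most $\delta b+o(1)$. The resulting $k$ integers therefore have expected total magnitude $O(k)$ for large $t$, and a signed unary code sends them in $O(k)$ expected bits. Including the indices, the average cost per step is at most $C_2k\ln(eD/k)$ for all large $T$. Here $C_2$ is absolute, and the bound is uniform over $\theta\in[-\tau,\tau]^D$.

Choose the largest $k\le D$ for which this cost is at most $B$. The assumption $B\ge C'\ln(2D)$ ensures that $k\ge1$. Maximality of $k$ gives $\delta=\Omega(\min\{1,B/D\})$, so the overhead is $O(1+D(1-\beta)/B)$. ∎
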